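# The Joint Law of DBsample: Negative Association and the Limits of the Strong Rayleigh Property

Claude

*Autonomous unpublished manuscript*

## Abstract

Many gradient estimators for discrete distributions reduce variance by making their samples repel one another. DBsample, due to Mulet Arabi, Flowers, Mauch and Cardinaux, does this through a linear feedback on the empirical frequency, clipped to $[0,1]$. Its draws are known to be pairwise negatively correlated when clipping never occurs, but the method is run with clipping active. We ask how much negative dependence survives the clipping. We prove that Bernoulli DBsample is negatively associated for all parameters, even after conditioning and tilting. The stronger property of being strongly Rayleigh survives some clipping and then breaks down. At the correction factor used in practice, it holds for $p\in[1/3,2/3]$ and for $p\in\{1/4,3/4\}$, and it fails in long runs for every $p$ outside $[1/4,3/4]$. The failure comes from the nonreal zeros of Mittag-Leffler functions.

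## 1 Introduction

The gradient of $\mathbb E_{x\sim p_\theta}[f(x)]$ over binary variables is commonly estimated by Reinforce [2] or by its leave-one-out version, LOORF [3]. With few samples, it helps to draw them with negative dependence [4]. The DBsurf estimator [1] draws them by DBsample. Independently in each coordinate, $x_1\sim\mathrm{Bernoulli}(p)$ and

$$
\mathbb P(x_{k+1}=1\mid x_1,\dots,x_k)=\min\Big\{1,\Big(p(1+\alpha)-\alpha\frac{S_k}{k}\Big)_+\Big\},\qquad S_k=x_1+\dots+x_k. \tag{1}
$$

Here $0<p<1$, and $\alpha>0$ is the correction factor.

It is proved in [1] that the draws have nonpositive covariances if $\alpha\le\min\{\frac p{1-p},\frac{1-p}p\}$, which is the range in which (1) is never clipped. The experiments there use $\alpha=1$, for which this range contains only $p=1/2$. Moreover, covariances alone do not give exponential tail bounds, and they say nothing about conditional laws. This raises a question about the whole joint law: *which forms of negative dependence does DBsample have, and which does clipping destroy?*

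We obtain the following answers.

- **Negative association always holds.** This is true for all $p$, $\alpha$ and $n$, also after conditioning and tilting (Sec. 2.2).
- **The strong Rayleigh property survives moderate clipping.** It holds in the whole unclipped range and in an explicit region beyond it, where clipping can recur indefinitely (Sec. 2.3).
- **It is lost when $(1+\alpha)|2p-1|>1$.** This condition cannot be relaxed: for $\alpha\le2$, the property holds in the case of equality (Sec. 2.3).

Some intermediate parameters remain undecided for the strong Rayleigh property, and Sec. 2.3 lists them. Sec. 3 gives consequences for estimation.

## 2 Method

### 2.1 Background

**Definition 2.1.** A random vector $x\in\{0,1\}^n$ with law $\pi$ is *negatively associated* (NA) if $\mathrm{Cov}(f(x),g(x))\le0$ whenever $f,g$ are increasing and depend on disjoint sets of coordinates [5]. It is *CNA+* if it stays NA after any tilt $\pi(x)\mapsto c\,\pi(x)\prod_k y_k^{x_k}$ with $y_k>0$, and any conditioning on the values of some coordinates [6].

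**Definition 2.2.** A polynomial is *stable* if it has no zero with all variables in the open upper half-plane $\mathbb H$. The vector $x$ is *strongly Rayleigh* (SR) if $G_n(z)=\mathbb E\prod_{k\le n}z_k^{x_k}$ is stable [7].

SR implies CNA+. It is preserved by conditioning, taking marginals, taking limits and complementing all coordinates. It also implies that every subsum of the coordinates has a real-rooted generating polynomial, and hence is distributed as a sum of independent Bernoulli variables [7].

Negative feedback does not by itself give any of these properties. Let $x_1,x_2$ be independent fair bits, and put $x_3=\mathbf 1\{S_2\le1\}$ and $x_4=\mathbf 1\{S_3\le1\}$. Each rule decreases with the running count, yet $\mathrm{Cov}(x_3,x_4)=1/16$.

### 2.2 DBsample as an Urn

By complementation we assume $p\le1/2$ from now on. Put

$$
\lambda=p\Big(1+\frac1\alpha\Big),\qquad \mu=(1-p)\Big(1+\frac1\alpha\Big),\qquad A_k=\lambda k-S_k,\qquad B_k=\mu k-(k-S_k).
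$$

Then $A_k+B_k=N_k:=k/\alpha$, and (1) becomes

$$
\mathbb P(x_{k+1}=1\mid x_1,\dots,x_k)=\frac{(A_k)_+}{(A_k)_++(B_k)_+}. \tag{2}
$$

So DBsample draws without replacement from an urn that receives white mass $\lambda$ and black mass $\mu$ at every step. A draw removes a whole unit, so a colour can be overdrawn. Clipping suspends that colour until its mass is positive again. The range treated in [1] is exactly $\lambda\ge1$.

**Proposition 2.1.** *For all $p$, $\alpha$ and $n$, the law of DBsample has the form $\prod_{k\le n}\phi_k(S_k)$, where each $\phi_k$ is log-concave and supported on an interval. Consequently it is CNA+.*

### 2.3 The Strong Rayleigh Property

We begin with the parameters for which the feedback is affine on all states that can occur.

**Proposition 2.2.** *Suppose that for each $k$, $\mathbb P(x_{k+1}=1\mid x_1,\dots,x_k)$ is almost surely a nonincreasing affine function of $S_k$. Then $(x_1,\dots,x_n)$ is SR. In particular, DBsample is SR for all $n$ if both $\lambda$ and $\mu$ lie in $\{\frac12,\frac23,\frac34,\dots\}\cup[1,\infty)$.*

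For irrational $\lambda<1$, clipping is active at infinitely many steps. A clipped step does not preserve stability in general, so the next result needs more than a closure property. We prove it by propagating a quantitative separation of the zeros. Unclipped steps build up separation, and the clipped steps lose no more than has been gained.

**Proposition 2.3.** *If $\alpha\le1$ and $\lambda\ge2/3$, then DBsample is SR for all $n$.*

With heavier clipping the property fails. Conditioning on a long run of ones drains the urn, and a generating polynomial then converges to a Mittag-Leffler function of index $1/(1-\lambda)$. Such a function has nonreal zeros when its index lies strictly between 1 and 2.

**Proposition 2.4.** *If $\lambda<1/2$, or equivalently $(1+\alpha)|2p-1|>1$, then DBsample is not SR for any sufficiently large $n$.*

For $\alpha\le2$, the value $\lambda=1/2$ gives $\mu\ge1$. Propositions 2.2 and 2.4 therefore show that the smallest $p$ for which DBsample is SR for all $n$ is exactly $\frac{\alpha}{2(1+\alpha)}$. Table 1 gives the picture at $\alpha=1$. All proofs are in Appendix A.

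**Table 1.** Negative dependence of DBsample at $\alpha=1$.

| $\min(p,1-p)$ | CNA+ | SR for all $n$ |
|---|---|---|
| $[1/3,\,1/2]$ | yes | yes |
| $(1/4,\,1/3)$ | yes | open |
| $1/4$ | yes | yes |
| $(0,\,1/4)$ | yes | no |

We do not decide SR when $\alpha\le1$ and $1/2<\lambda<2/3$. For $\alpha>1$ and $1/2\le\lambda<1$, we decide only the cases in Proposition 2.2.

### 2.4 Related Work

The closest result is the covariance inequality of [1]. Without clipping, DBsample is an urn of Friedman type [8]. For $p=1/2$ and $\alpha\le1$ it is the elephant random walk with memory parameter $(1-\alpha)/2$ (see [9]), so Proposition 2.2 applies to the steps of that walk. The positive-part rule (2) also appears in the mass weighted urn design for clinical trials [10]. A sampler with exponential feedback is analysed in [11], with emphasis on balance and predictability.

The SR property is known for pivotal sampling [12] and for an online rounding scheme [13]. Our proof of Proposition 2.2 is of the kind used for multivariate Eulerian polynomials [14, 15]. Measures built by repeated log-concave reweighting of a count were considered by Pemantle [6], and we deduce their negative association from the Feder–Mihail theorem [16]. The new point in Proposition 2.1 is that the clipped urn belongs to this class.

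Natural measures that are NA but not SR are scarce [17], and Propositions 2.1 and 2.4 supply a two-parameter family. The change in the zeros of Mittag-Leffler functions at index 2 is classical [18], and a similar threshold was recently proved for real powers of binomial coefficients [19]. We know of no earlier result on the multivariate stability of a clipped urn.

## 3 Applications

### 3.1 Monotone Objectives

Now let $x_1,\dots,x_n\in\{0,1\}^d$ be the output of DBsample, with arbitrary parameters. Suppose that $f$ is monotone in each coordinate, possibly in different directions for different coordinates.

NA is preserved by complementing a whole sequence, by independent unions, and by applying increasing functions to disjoint blocks [5]. Proposition 2.1 therefore shows that $f(x_1),\dots,f(x_n)$ are NA. Let $x_k^*$ be independent, with $x_k^*$ distributed as $x_k$. Shao's comparison theorem [20] gives

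$$
\mathbb E\,\varphi\Big(\sum_kf(x_k)\Big)\le\mathbb E\,\varphi\Big(\sum_kf(x_k^*)\Big)\qquad\text{for every convex }\varphi .
$$

Thus the variance and Chernoff bounds for independent samples hold in every dimension and for every correction factor. The comparison uses the actual marginals, which clipping can move away from $p$.

### 3.2 Rescaling Instead of Clipping

Proposition 2.2 suggests a way to keep SR for all $p$. Let $\alpha\le1$ and $p<1/2$, and let $m_k$ be the largest possible value of $S_k$. Replace (1) by

$$
\mathbb P(x_{k+1}=1\mid x_1,\dots,x_k)=p-c_k(S_k-kp),\qquad c_k=\min\Big\{\frac\alpha k,\frac p{m_k-kp}\Big\}.
$$

This rule takes values in $[0,1]$ and is affine, so the draws are SR. By induction, all marginals equal $p$. The value $m_k$ increases only when $m_k<\lambda k$. Hence $m_k<\lambda k+1$ and $kc_k\to\alpha$, so the feedback is asymptotically unchanged.

The bias of the gradient can then be removed in any dimension, for $n\ge2$. Write LOORF as

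$$
\frac1{n(n-1)}\sum_{i<j}\big(f(x_i)-f(x_j)\big)(x_i-x_j).
$$

Conditioning on the $n$ draws in one coordinate shows that the corresponding component has mean $\frac{\mathbb E[S_n(n-S_n)]}{n(n-1)}\,\partial_p\mathbb Ef$. It becomes unbiased for the logit gradient after multiplication by

$$
\frac{n(n-1)p(1-p)}{n^2p(1-p)-V_n}.
$$

Here $V_k=\mathrm{Var}(S_k)$ is computed from $V_1=p(1-p)$ and $V_{k+1}=(1-2c_k)V_k+p(1-p)$.

## 4 Conclusion

Clipping never costs DBsample its negative association. It eventually costs the strong Rayleigh property if the rarer colour is refilled at less than half a unit per step. For $\alpha\le1$, a refill of at least two thirds suffices to keep that property. We conjecture that $\lambda\ge1/2$ always suffices, since the Mittag-Leffler obstruction disappears there [18]. The categorical version of DBsample, which renormalizes after clipping, is not treated here.

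## A Theory

### A.1 Proposition 2.1

**Proposition 2.1.** *The law of DBsample is a product of log-concave functions of the partial sums, and it is CNA+.*

*Proof.* Throughout, a log-concave sequence is nonnegative and supported on an interval. Call a law a *chain law* if it is proportional to $\prod_k\phi_k(S_k)$ with each $\phi_k$ log-concave.

**DBsample has a chain law.** We may take $n\ge2$. We have $A_1,B_1>-1$, and afterwards a colour is drawn only when its mass is positive. Hence $A_k,B_k>-1$ for all $k$.

The pair $(A_{k+1}-\lambda,B_{k+1}-\mu)$ equals $(A_k-1,B_k)$ or $(A_k,B_k-1)$. In both cases, the transition probability given by (2) is

$$
\frac{\Gamma(A_k+1)\Gamma(B_k+1)}{(A_k)_++(B_k)_+}\cdot
\frac{\mathbf 1\{A_{k+1}>\lambda-1,\ B_{k+1}>\mu-1\}}{\Gamma(A_{k+1}+1-\lambda)\,\Gamma(B_{k+1}+1-\mu)} .
$$

Multiply these expressions and collect the factors that depend on $S_k=s$. For $1<k<n$, with $A=\lambda k-s$ and $B=(\mu-1)k+s$, we get

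$$
\phi_k(s)=\frac{\Gamma(A+1)}{\Gamma(A+1-\lambda)}\cdot\frac{\Gamma(B+1)}{\Gamma(B+1-\mu)}\cdot\frac{\mathbf 1\{A>\lambda-1,\ B>\mu-1\}}{A_++B_+}.
$$

The Gamma ratios are log-concave because $(\log\Gamma)''$ is decreasing. Since $A,B>-1$ on the support, $A_++B_+$ equals $N_k$ except possibly at its two endpoints, where it is larger. Lowering an endpoint of a log-concave sequence preserves log-concavity, so $\phi_k$ is log-concave. The factor $\phi_1$ is supported on $\{0,1\}$, and $\phi_n$ is log-concave because $1/\Gamma$ is.

**Chain laws have nonpositive covariances.** Under a chain law, $(S_k)$ is a Markov chain. Define forward and backward weights by

$$
u_0=\mathbf 1_{\{0\}},\qquad u_k(s)=\phi_k(s)\big(u_{k-1}(s)+u_{k-1}(s-1)\big),
$$

$$
v_n=\phi_n,\qquad v_k(s)=\phi_k(s)\big(v_{k+1}(s)+v_{k+1}(s+1)\big).
$$

These are log-concave, since products and convolutions preserve log-concavity. We have

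$$
\mathbb P(x_k=1\mid S_k=s)=\frac{u_{k-1}(s-1)}{u_{k-1}(s-1)+u_{k-1}(s)},\qquad
\mathbb P(x_{k+1}=1\mid S_k=s)=\frac{v_{k+1}(s+1)}{v_{k+1}(s)+v_{k+1}(s+1)}.
$$

The first expression is therefore nondecreasing in $s$, and the second is nonincreasing.

Two copies of the chain cannot cross without meeting, so they can be coupled to stay ordered. For $i<j$, it follows that $\mathbb E[x_j\mid S_i]$ is nonincreasing in $S_i$. The Markov property and Chebyshev's association inequality give

$$
\mathrm{Cov}(x_i,x_j)=\mathrm{Cov}\big(\mathbb E[x_i\mid S_i],\mathbb E[x_j\mid S_i]\big)\le0 .
$$

**Chain laws are CNA+.** The class is closed under tilting, because $y^{x_k}=y^{S_k}y^{-S_{k-1}}$. It is closed under conditioning on $x_k$, which merges two adjacent factors and shifts the later ones. So it suffices to prove NA.

We use the Feder–Mihail theorem ([16]; see [7, Theorem 4.8]). It states that if a class of laws is closed under conditioning, and each law has constant coordinate sum and nonpositive covariances, then every law in the class is NA. Hence chain laws with constant sum are NA.

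Given any chain law $\pi$, append $2L$ coordinates. Take all new factors equal to 1 except $\phi_{n+2L}=\mathbf 1_{\{L\}}$. The resulting chain law has constant sum. Its marginal on the first $n$ coordinates is proportional to $\pi(x)\binom{2L}{L-S_n}$, and so tends to $\pi$ as $L\to\infty$. Thus $\pi$ is NA. ∎

### A.2 Proposition 2.2

**Proposition 2.2.** *Nonincreasing affine feedback produces SR sequences. This covers DBsample when $\lambda,\mu\in\{\frac12,\frac23,\dots\}\cup[1,\infty)$.*

*Proof.* The polynomial $G_1$ is stable. Suppose that $G_k$ is stable and has degree $m$. The homogenization of a stable polynomial with nonnegative coefficients is stable [7, Theorem 4.5]. For fixed $z\in\mathbb H^k$, the polynomial $w\mapsto w^mG_k(z/w)$ therefore has no zeros in $\mathbb H\cup\{1\}$, so its logarithmic derivative at $w=1$ has nonpositive imaginary part. That derivative is $m-\Theta G_k/G_k$, where $\Theta=\sum_iz_i\partial_{z_i}$. Hence $\mathrm{Im}(\Theta G_k/G_k)\ge0$.

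If the next draw has probability $c-c'S_k$ with $c'\ge0$, then

$$
G_{k+1}=(z_{k+1}-1)\,G_k\cdot\Big(\frac1{z_{k+1}-1}+c-c'\,\frac{\Theta G_k}{G_k}\Big).
$$

On $\mathbb H^{k+1}$ the last factor has negative imaginary part. So $G_{k+1}$ is stable.

For DBsample, the rule at $k=1$ is affine because $S_1$ takes only two values. It remains to show that $A_k,B_k\ge0$ for $k\ge2$. For $A_k$ this is clear if $\lambda\ge1$. Suppose that $\lambda=1-1/j$ with $j\ge2$. Then $A_k\in\frac1j\mathbb Z$ and $A_1\ge-1/j$. If $A_k>0$, then $A_{k+1}\ge A_k-1/j\ge0$. If $-1/j\le A_k\le0$, then $A_{k+1}=A_k+\lambda\ge0$. The same argument applies to $B_k$. ∎

### A.3 The Motion of the Zeros in One Step

Let $P$ be a real polynomial with simple real roots $r_1,\dots,r_m$. Put

$$
h_{ji}=\frac{r_j}{r_j-r_i},\qquad \kappa_j=\frac{r_jP''(r_j)}{P'(r_j)}=2\sum_{i\ne j}h_{ji}.
$$

A lower bound on the $\kappa_j$ limits how tightly the roots can cluster. Since $h_{ji}+h_{ij}=1$, we have $\sum_j\kappa_j=m(m-1)$.

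If $P(0)\neq0$, put also $\omega_j=-P(0)/(r_jP'(r_j))$. Then

$$
\frac{P(0)}{wP(w)}=\frac1w-\sum_j\frac{\omega_j}{w-r_j},\qquad \sum_j\omega_j=1,\qquad\sum_j\omega_j^2(1+\kappa_j)=1. \tag{3}
$$

The first two identities are partial fractions. The third says that the residues of $P(0)^2/(wP(w)^2)$ sum to zero.

Take weights $\rho_j=1-v_j>0$ and an additional weight $\rho_\infty=b>0$, with total $N$. For a real $z$ that is not a root of $P$, let

$$
Q(w)=P(w)\Big(N-(w-z)\sum_{j=1}^m\frac{\rho_j}{w-r_j}\Big), \tag{4}
$$

and assume $Q(0)\ne0$. A starred sum includes the index $\infty$. At a root $r$ of $Q$, define

$$
\xi_j=\frac r{r-r_j},\qquad \xi_\infty=0,\qquad \zeta=\frac r{r-z},\qquad\eta_j=\xi_j-\zeta,
$$

$$
\sigma={\sum_j}^*\rho_j\eta_j^2,\qquad s=\sum_j\xi_j,\qquad \Phi(v)=2\sum_{i\ne j}v_jh_{ji}\eta_i\eta_j .
$$

Summing the identity $h_{ji}(\xi_i-\xi_j)=(1-\xi_j)\xi_i$ over $i\ne j$ gives, for every vector $v$,

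$$
\Phi(v)=\sum_jv_j\kappa_j\eta_j^2+2\sum_jv_j\eta_j(1-\xi_j)(s-\xi_j). \tag{5}
$$

**Lemma A.1.** *The polynomial $Q$ has $m$ simple real roots. The vectors $u_r=(\eta_j\sqrt{\rho_j/\sigma})_j\in\mathbb R^{m+1}$, indexed by these roots, are orthonormal. At each root, $rQ'(r)=P(r)\sigma/\zeta$ and*

$$
\sum_{r'\ne r}\Big(\frac r{r-r'}-\zeta\Big)^2\le{\sum_j}^*\eta_j^2\big(1-u_r(j)^2\big), \tag{6}
$$

*where $r'$ runs over the other roots of $Q$. Finally, $\kappa^+=rQ''(r)/Q'(r)$ satisfies*

$$
(\kappa^++1)\sigma=\sum_j(\rho_j\kappa_j+v_j)\eta_j^2+b(b+2m-1)\zeta^2-\Big(\sum_jv_j\eta_j\Big)^2+\Phi(v). \tag{7}
$$

*Proof.* Put $y=1/(w-z)$, $y_j=1/(r_j-z)$ and $y_\infty=0$. Then $Q/P=y\sum^*\rho_j/(y-y_j)$. This sum has one simple zero in each of the $m$ gaps between the $y_j$, which accounts for all roots of $Q$. At such a zero, $\eta_j=-\zeta y/(y-y_j)$, so $\sum^*\rho_j\eta_j=0$.

For two distinct zeros $y,y'$, use

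$$
\frac1{(y-y_j)(y'-y_j)}=\frac1{y-y'}\Big(\frac1{y'-y_j}-\frac1{y-y_j}\Big).
$$

Summing against $\rho_j$ gives orthogonality. Summing against $\rho_j/(y'-y_j)$ then gives

$$
\frac r{r-r'}-\zeta=-\frac{\zeta y}{y-y'}={\sum_j}^*u_{r'}(j)^2\,\eta_j .
$$

Inequality (6) follows from Jensen's inequality and the bound $\sum_{r'\neq r}u_{r'}(j)^2\le1-u_r(j)^2$.

Next write $Q=-(w-z)PF$, where $F=\sum_j\rho_j/(w-r_j)-N/(w-z)$. At $r$ we have

$$
F=0,\qquad r^2F'=-\sigma,\qquad r^3F''=2{\sum_j}^*\rho_j\eta_j^3+6\zeta\sigma .
$$

This yields the formula for $rQ'(r)$, and also

$$
\kappa^+\sigma=(2s-4\zeta)\sigma-2{\sum_j}^*\rho_j\eta_j^3 .
$$

Apply (5) to the vector $\rho$, adding and subtracting the term with index $\infty$. By the last display,

$$
\Phi(\rho)=\sum_j\rho_j\kappa_j\eta_j^2+2b\zeta s-(\kappa^++2)\sigma .
$$

On the other hand, $\rho=\mathbf 1-v$ gives $\Phi(\rho)=(\sum_j\eta_j)^2-\sum_j\eta_j^2-\Phi(v)$. Equating the two expressions gives (7), after substituting

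$$
\sum_j\eta_j=b\zeta+\sum_jv_j\eta_j,\qquad s=m\zeta+\sum_j\eta_j,\qquad\sum_j\eta_j^2=\sigma-b\zeta^2+\sum_jv_j\eta_j^2 .\qquad∎
$$

**Lemma A.2.** *If $m\ge2$ and $\nu_j=c/P'(r_j)$ for a constant $c$, then*

$$
\Phi(\nu)=-\sum_j\nu_j\eta_j\Big(\sum_{i\ne j}\kappa_i\eta_i+(m+1)(m-2)\zeta\Big).
$$

*Proof.* We have $\sum_j\nu_j=0$ and $\sum_j\nu_j/(w-r_j)=c/P(w)$. Put $V=\sum_j\nu_j\xi_j=\sum_j\nu_j\eta_j$ and $s_2=\sum_j\xi_j^2$. Differentiating once and twice gives

$$
\sum_j\nu_j\xi_j^2=Vs,\qquad\sum_j\nu_j\xi_j^3=\tfrac12V(s^2+s_2).
$$

Hence (5) becomes $\Phi(\nu)=\sum_j\nu_j\kappa_j\eta_j^2-V(s^2-s_2-2\zeta)$. To finish, note that

$$
s^2-s_2=\frac{r^2P''(r)}{P(r)}=\sum_i\kappa_i\xi_i=\sum_i\kappa_i\eta_i+m(m-1)\zeta .\qquad∎
$$

### A.4 Proposition 2.3

**Proposition 2.3.** *If $\alpha\le1$ and $\lambda\ge2/3$, then DBsample is SR for all $n$.*

*Proof.* By Proposition 2.2 we may assume $\lambda<1$. The law is continuous in $p$, so we may also assume that $\delta=1-\lambda\in(0,1/3)$ is irrational.

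**Step 1: reduction to one variable.** Let $m_k$ be the largest possible value of $S_k$. Put $\beta_k=\lambda k-m_k\ne0$ and $b_k=(\mu-1)k$. Then

$$
A_k=\beta_k+m_k-S_k,\qquad B_k=b_k+S_k>0,\qquad N_k=m_k+\beta_k+b_k .
$$

There are two kinds of step from $k$ to $k+1$.

- A *free* step has $\beta_k>0$. Then $m_{k+1}=m_k+1$ and $\beta_{k+1}=\beta_k-\delta$.
- A *clipped* step has $\beta_k<0$. Then $m_{k+1}=m_k$ and $\beta_{k+1}=\beta_k+\lambda$.

Since $\beta_1=-\delta$, we always have $-\delta\le\beta_k<1$. Thus only the state $S_k=m_k$ is ever clipped, and a clipped step ends with $\beta_{k+1}\ge1-2\delta>\delta$. Using $m_2=1$ and $\alpha\le1$, we get for $k\ge2$

$$
m_k\le k-1,\qquad N_k\ge k,\qquad b_k\ge\delta k\ge1-\beta_k. \tag{8}
$$

Let $P_k(w)=w^{m_k}G_k(z_1/w,\dots,z_k/w)$. Its leading coefficient in $w$ is $\mathbb P(S_k=0)>0$. It suffices to show that $P_n$ is real-rooted for all real $z_1,\dots,z_n$.

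Indeed, the homogeneous polynomial $P_n(z,w)$ is then hyperbolic in the direction of $w$. Its coefficients are nonnegative, so its hyperbolicity cone contains the positive orthant. By Gårding's theorem [21], it is hyperbolic in every direction of that cone, and so it is stable. Setting $w=1$ shows that $G_n$ is stable.

By continuity, we need only treat generic real $z_i$. We therefore assume that $P_k(0)\ne0$ and $z_{k+1}P_k(z_{k+1})\ne0$ for all $k$. With $z=z_{k+1}$, rule (2) gives

$$
\begin{aligned}
N_kP_{k+1}&=N_kwP_k-(w-z)(\beta_kP_k+wP_k') &&\text{(free)},\\
N_kP_{k+1}&=N_kP_k-(w-z)\Big(P_k'+\beta_k\frac{P_k-P_k(0)}w\Big) &&\text{(clipped)}.
\end{aligned}
$$

When $P_k$ has simple real roots, both recursions have the form (4), with $b=b_k$. A free step acts on $wP_k$, with weight $\beta_k$ at the root $0$ and weight $1$ at the other roots. By (3), a clipped step acts on $P_k$ with weights $1+\beta_k\omega_j$, which we must show to be positive.

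We prove the following by induction over the times $k\ge2$ with $\beta_k>0$:

$$
P_k\text{ has simple real roots, and all its }\kappa_j\ge-1-\beta_k. \tag{$H_k$}
$$

This holds for $k=2$, because $P_2$ is linear.

**Step 2: free steps.** Assume $(H_k)$ and write $\beta=\beta_k$. Multiplication by $w$ adds 2 to each $\kappa_j$. The only nonzero $v_j$ is $v_0=1-\beta$, at the root $0$. Since $h_{0i}=0$, we have $\kappa_0=0$ and $\Phi(v)=0$. So (7) becomes

$$
(\kappa^++\beta)\sigma=\sum_{j=1}^{m_k}(\kappa_j+1+\beta)\eta_j^2+K_1\zeta^2,\qquad K_1=b_k(N_k+m_k), \tag{9}
$$

where the $\kappa_j$ belong to $P_k$. Thus $P_{k+1}$ has simple real roots, with $\kappa^+\ge-\beta=-\beta_{k+1}-\delta$. If $\beta>\delta$, this proves $(H_{k+1})$.

Suppose from now on that $0<\beta<\delta$. The following step is clipped, with $\beta_{k+1}=-\gamma$ and $\gamma=\delta-\beta$, and we must prove $(H_{k+2})$.

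Because $\beta<\delta$, time $k$ was itself reached by a free step. So $k\ge3$, and $P_k$ satisfies the stronger bound $\kappa_j\ge-\beta-1/3$. By (3), its vector $\omega^{\rm old}$ satisfies

$$
1+\beta\|\omega^{\rm old}\|_2^2\le M:=\frac1{1-\tau/2},\qquad \tau=3\beta\in(0,1).
$$

We also have $\gamma\le\delta(1-\tau)\le(1-\tau)/3$, which gives

$$
\frac{\gamma\sqrt M}{1-\beta}\le\frac13,\qquad
\frac{\gamma(\sqrt M-1)}2\le\frac{\tau(1-\tau)}{12}\le\frac1{48},\qquad
\frac{\gamma^2\beta M}{\delta^2}\le\frac{\tau(1-\tau)^{3/2}}3<\frac1{16}. \tag{10}
$$

These use, in order, $1-\tau\le(1-\tau/2)(1-\tau/3)$, then $\sqrt M-1\le(M-1)/2\le\tau/2$, and then $\sqrt{1-\tau}\le1-\tau/2$. The last function of $\tau$ in (10) is largest at $\tau=2/5$.

**Step 3: the roots just before clipping.** From here on, $r_j,h_{ji},\kappa_j,\omega_j$ refer to $P_{k+1}$. Its degree $m=m_k+1$ satisfies $3\le m\le k$. Let $\zeta_j,\sigma_j$ be the values of $\zeta,\sigma$ at $r_j$ in the free step that produced $P_{k+1}$. Put

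$$
t_j=u_{r_j}(0)^2=\frac{\beta(1-\zeta_j)^2}{\sigma_j},\qquad
a_j=\sqrt{\frac\beta{\sigma_j}}\,\frac{P_k(0)}{P_k(r_j)},\qquad
\chi_j=a_j\sqrt{\frac\beta{\sigma_j}},\qquad \nu_j=-\zeta_j\chi_j .
$$

By (3), $a_j$ is the inner product of $u_{r_j}$ with the fixed vector $(1,-\sqrt\beta\,\omega^{\rm old},0)$. Its entries correspond to the root $0$, the roots of $P_k$, and $\infty$. Bessel's inequality gives

$$
\sum_jt_j\le1,\qquad\sum_ja_j^2\le M .
$$

We have $N_kP_{k+1}(0)=z_{k+1}\beta P_k(0)$, and Lemma A.1 gives $N_kP_{k+1}'(r_j)=P_k(r_j)\sigma_j/\zeta_j$. Hence

$$
\omega_j=(1-\zeta_j)\chi_j=\chi_j+\nu_j,
$$

and $\nu_j$ is a constant multiple of $1/P_{k+1}'(r_j)$. In particular $|\omega_j|=|a_j|\sqrt{t_j}$. Together with $\sum_j\omega_j=1$, this gives

$$
\sum_j|\omega_j|\le\sqrt M,\qquad\omega_j\ge-\tfrac12(\sqrt M-1). \tag{11}
$$

Now apply (6), keeping the factor $1-t_j$ only in the term of the root $0$. Since $b_k\ge1-\beta$,

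$$
\frac\beta{\sigma_j}\sum_{i\ne j}(h_{ji}-\zeta_j)^2\le(1-t_j)\Big(t_j+\frac\beta{1-\beta}\Big)\le\frac1{4(1-\beta)^2}.
$$

Multiplying by $a_j^2$ and summing over $j$ yields

$$
\sum_j\sum_{i\ne j}\chi_j^2(h_{ji}-\zeta_j)^2\le\frac M{4(1-\beta)^2}. \tag{12}
$$

Finally, put $g_j=\kappa_j+\beta+1/3$. In (9), the coefficients in the sum are at least $2/3$, and so is $N_k+m_k$. Therefore

$$
g_j\ge1-\tfrac23t_j\ge\tfrac13,\qquad g_j\ge\frac{K_1\zeta_j^2}{\sigma_j},\qquad\text{and hence}\qquad\sum_j\frac{\nu_j^2}{g_j}\le\frac{\beta M}{K_1}. \tag{13}
$$

**Step 4: the clipped step.** By (10) and (11), the weights $\rho_j=1-\gamma\omega_j$ are at least $2/3$. So Lemma A.1 applies, and $P_{k+2}$ has simple real roots. Fix one of them, and let $\eta_j,\zeta,\sigma,\kappa^+$ refer to it. Since $\beta_{k+2}=1-2\delta+\beta\ge\beta+1/3$, it remains to show that

$$
R:=(\kappa^++\beta+\tfrac43)\,\sigma\ge0 .
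$$

By (8), $b_{k+1}\ge\max\{1,\delta(m+1)\}$. By Cauchy–Schwarz, (10) and (11),

$$
\gamma^2\Big(\sum_j\omega_j\eta_j\Big)^2\le\frac\gamma3\sum_j|\omega_j|\eta_j^2 .
$$

Hence (7), with $v=\gamma\omega$, gives

$$
R\ge\sum_jd_j\eta_j^2+K_2\zeta^2+\gamma\Phi(\omega), \tag{14}
$$

where $K_2=2\delta m(m+1)$ and $d_j=(1-\gamma\omega_j)g_j+\gamma\omega_j-\gamma|\omega_j|/3$.

*The diagonal terms.* If $\omega_j\ge0$, then $\gamma\omega_j\le1/3$ gives $d_j\ge\min\{g_j,\frac23g_j+\frac29\}$. If $\omega_j<0$, then $d_j\ge g_j-\gamma|\omega_j|\ge g_j-\frac1{48}$. In both cases, the first bound in (13) implies

$$
d_j-\tfrac13g_j\ge e_j:=\tfrac59-\tfrac{16}{45}t_j. \tag{15}
$$

For $i\ne j$ we have $t_i+t_j\le1$, and so $e_ie_j\ge1/9$.

*The remaining terms.* Since $\omega=\chi+\nu$ and $\nu_j=-\zeta_j\chi_j$, Lemma A.2 gives $\Phi(\omega)=\Phi_1+\Phi_2$, where

$$
\Phi_1=2\sum_{i\ne j}\chi_j(h_{ji}-\zeta_j)\eta_i\eta_j,\qquad
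\Phi_2=-\sum_j\nu_j\eta_j\Big(\sum_{i\ne j}(\kappa_i+2)\eta_i+(m+1)(m-2)\zeta\Big).
$$

By Cauchy–Schwarz, (12), (10) and $e_ie_j\ge1/9$,

$$
\gamma|\Phi_1|\le\frac13\Big(\sum_{i\ne j}\eta_i^2\eta_j^2\Big)^{1/2}\le\sum_je_j\eta_j^2. \tag{16}
$$

For $\Phi_2$, note that $0<\kappa_i+2\le6g_i\le2g_i/\delta$ and $\sum_i(\kappa_i+2)=m(m+1)$. Thus

$$
\sum_i\frac{(\kappa_i+2)^2}{g_i}+\frac{(m+1)^2(m-2)^2}{K_2}\le\frac{2m(m+1)}\delta+\frac{m(m-2)}{2\delta}=\frac{m(5m+2)}{2\delta}.
$$

Also $K_1\ge\delta m(2m-1)$, by (8). Put $\mathcal G=\sum_jg_j\eta_j^2+K_2\zeta^2$. Apply Cauchy–Schwarz to the inner and outer sums of $\Phi_2$, and use (13), (10) and $m\ge3$. This gives

$$
\gamma^2\Phi_2^2\le\frac{\gamma^2\beta M}{\delta^2}\cdot\frac{5m+2}{4m-2}\,\mathcal G^2\le\frac{17}{160}\,\mathcal G^2\le\frac{\mathcal G^2}9. \tag{17}
$$

Combining (14)–(17),

$$
R\ge\sum_j\big(d_j-\tfrac13g_j-e_j\big)\eta_j^2+\tfrac23K_2\zeta^2\ge0 .
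$$

This proves $(H_{k+2})$ and completes the induction. The polynomials at the remaining times are real-rooted by Step 2. ∎

### A.5 Proposition 2.4

**Proposition 2.4.** *If $\lambda<1/2$, then DBsample is not SR for any sufficiently large $n$.*

*Proof.* Marginals of SR laws are SR, so it suffices to refute the assumption that SR holds for every $n$. Put $\delta=1-\lambda$ and $a=1/\delta\in(1,2)$.

Fix $\ell\ge1$ and let $k$ be large. Condition the first $k$ draws on the history with $x_{j+1}=1$ exactly when $S_j\le jp$. This history has positive probability and satisfies $|S_k-kp|\le1$. So $A_k$ and $B_k$ both tend to infinity with $k$.

Leave the next $2\ell$ draws free. As $k\to\infty$, the probability that they contain $s$ ones tends to $\binom{2\ell}sp^s(1-p)^{2\ell-s}$. After them, the white mass is $A^*-s$, where $A^*=\lambda(k+2\ell)-S_k$.

Choose the integer $J$ so that

$$
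\theta=A^*-\ell-(J-1)\delta\in(0,\delta].
$$

Then $J\to\infty$. Condition further on the next $J$ draws all being ones. During this run the black mass stays positive, and the white mass falls by $\delta$ at each step. With $t=\ell-s$, the probability of the run is therefore proportional to

$$
\prod_{i=0}^{J-1}(t+\theta+i\delta)_+=\mathbf 1\{t\ge0\}\;\delta^J\,\frac{\Gamma(J+at+a\theta)}{\Gamma(at+a\theta)} .
$$

By SR, the conditional generating polynomial of $s$ is real-rooted, and hence so is that of $t$.

Pass to a subsequence of $k$ along which $a\theta\to c_\ell\in[0,1]$. We have $\Gamma(J+at+a\theta)/\Gamma(J+a\theta)\sim J^{at}$. Rescale the variable to absorb the factor $(J^a(1-p)/p)^t$, and normalize. By Hurwitz's theorem, the limit

$$
\sum_{t=0}^{\ell}\binom{2\ell}{\ell-t}\binom{2\ell}{\ell}^{-1}\frac{w^t}{\Gamma(at+c_\ell)}
$$

is real-rooted.

Now let $\ell\to\infty$ along a subsequence with $c_\ell\to c\in[0,1]$. The binomial ratios are at most 1 and tend to 1. So these polynomials converge locally uniformly to the Mittag-Leffler function

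$$
E_{a,c}(w)=\sum_{t\ge0}\frac{w^t}{\Gamma(at+c)},
$$

which must then have only real zeros.

This function has nonintegral order $1/a$, so it has infinitely many zeros. None of them is positive. For $0<a<2$ and real $c$, the classical expansion [22, Theorem 1.4] gives

$$
E_{a,c}(w)=-\frac{1}{w\,\Gamma(c-a)}-\frac1{w^2\,\Gamma(c-2a)}+O(|w|^{-3})\qquad(w\to-\infty).
$$

Since $a$ is not an integer, the two displayed coefficients cannot both vanish. Hence there are only finitely many negative zeros, which is a contradiction. ∎
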